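# An Optimal Self-Concordant Barrier Based on Trivariate Archimedean Generators with Concave Derivative, with Application to Chance-Constrained Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the property of generating a copula has any consequence for the use of a function as a barrier. To a convex set that is closed upward we attach its *box barrier*: minus the logarithm of the volume of the largest box in the set with a given upper corner. Let $\varphi$ be a $C^3$ function on an interval bounded below, with $\varphi''>0$ and with $\varphi'$ increasing from $-\infty$ to $0$. We prove that the box barrier of the epigraph of $\sum_{i=1}^n\varphi(u_i)$ is self-concordant if and only if
$$0\le \varphi'\varphi'''\le 3(\varphi'')^2 .$$
The left inequality is the nonstrict form of an eligibility condition for kernel functions. For an Archimedean generator, the right inequality holds on $(0,1)$ exactly when $\varphi$ generates a trivariate copula. Under both inequalities, the box barriers of the epigraph and of the level sets, closed upward, have parameters $n+1$ and $n$, and no barrier has a smaller parameter. This covers every eligible kernel function restricted to $(0,1)$. For the Clayton generator with $\lambda>-1$ and $n\ge2$, the level-set barrier is self-concordant exactly when $\lambda\ge-1/2$. Under convexity conditions on the generator and on the marginal tails, we also obtain an optimal barrier for joint chance constraints with Archimedean dependence.

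**Keywords:** interior-point methods, self-concordant barrier, kernel functions, Archimedean copula, Clayton copula, chance constraints.

## 1 Introduction and Historical Background

Two theories explain why a barrier gives a polynomial interior-point method (IPM). Nesterov and Nemirovskii [15] introduced self-concordant barriers, for which the iteration count is governed by the square root of a parameter $\nu$. Peng, Roos, and Terlaky [16] and Bai, El Ghami, and Roos [1] developed kernel functions, whose analysis rests on differential inequalities called eligibility conditions.

Bounibane and Bounibane [2] recently built an eligible kernel from the Clayton generator $g_\lambda(t)=(t^{-\lambda}-1)/\lambda$, namely
$$\psi_B(t)=t^2-1-\log t+g_\lambda(t),\qquad \lambda>0.$$
They compare generators with barriers, since both diverge at zero. Their proofs, however, never use the fact that $g_\lambda$ generates a copula. We ask whether that fact has a counterpart in the theory of barriers. It does: for a natural barrier built from the generator, the existence of the copula *in dimension three* is one of the two inequalities that make up self-concordance. The other is an eligibility condition.

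Every convex set in $\mathbb R^n$ without lines has a barrier of parameter $n$. The known general constructions are the universal barrier [15, 10], the entropic barrier [3, 4], and, for cones, the canonical barrier [9]. They are defined by integrals or by a partial differential equation. For a constraint $\sum_i g(u_i)\le r$, the classical explicit construction assumes $|g'''(t)|\le3\beta g''(t)/t$ with $\beta\ge1$ and has parameter $1+\beta^2n$ [15, 6]. For the Clayton generator this grows like $\lambda^2n$.

The closest earlier results assume operator monotonicity or operator concavity. Coey, Kapelevich, and Vielma [5] obtain the parameter $n+2$ for the conic hull of the epigraph when $g'$ is matrix monotone; see also Faybusovich and Tsuchiya [8] and Fawzi and Saunderson [7]. By conic duality, their power functions already give the parameter $n+2$ for the Clayton generator. Those results also cover matrix arguments, which we do not consider. Their hypothesis forces real analyticity. We replace it by a third-order inequality, show that this inequality is necessary for our epigraph barrier, and attain the exact optimal parameter.

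The passage to a Legendre transform and the comparison of third with second derivatives come from [15]. Derivatives of perspective functions are used in a similar way in [5, 7]. The product that defines our barrier is Nash's bargaining product [13].

Section 2 recalls self-concordance, and Section 3 relates copulas to eligibility. Section 4 introduces the box barrier. Section 5 proves the main results, Theorems 14 and 15. Section 6 treats chance constraints, and Section 7 compares the new barrier with the classical one.

Throughout, $e$ is the vector of ones and $e_i$ is a coordinate vector. Products, inverses, and inequalities of vectors are componentwise. The $k$th derivative of $F$ at $u$ in direction $d$ is written $D^kF(u)[d]$.

## 2 Preliminaries

**Definition 1.** Let $S\subset\mathbb R^N$ be closed and convex with nonempty interior. A $C^3$ function $F$ on $\operatorname{int}S$ with positive definite Hessian is *self-concordant* if
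$$|D^3F(u)[d]|\le2\,(D^2F(u)[d])^{3/2}\qquad\text{for all }u,d.$$
It is a *$\nu$-barrier* if, in addition, $F\to\infty$ at every boundary point and $\nabla F^T(\nabla^2F)^{-1}\nabla F\le\nu$.

We use two standard results.

**Lemma 2** ([14, Theorem 5.4.1]). *Let $u\in\operatorname{int}S$, let $d_i$ be recession directions of $S$, and let $\alpha_i,\beta_i>0$ satisfy $u-\beta_id_i\notin\operatorname{int}S$ and $u-\sum_i\alpha_id_i\in S$. Then every $\nu$-barrier for $S$ has $\nu\ge\sum_i\alpha_i/\beta_i$.*

**Lemma 3** ([14, Sections 5.2–5.3]). *Let $B$ be a $\nu$-barrier for $S$, and let $\delta(x,\mu)$ be the Newton decrement of $c^Tx/\mu+B(x)$ at $x$. If $\delta=\delta(x,\mu)<1$, the full Newton step stays in $\operatorname{int}S$ and has decrement at most $(\delta/(1-\delta))^2$. If $\delta\le1/9$, then $c^Tx-\inf_{z\in S}c^Tz\le2\nu\mu$.*

## 3 Algebraic Properties of Archimedean Generators

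A generator is a continuous, strictly decreasing, convex function $\varphi:[0,1]\to[0,\infty]$ with $\varphi(1)=0$. Let $L$ be its inverse, extended by zero beyond $\varphi(0)$, and put
$$C(u)=L\big(\varphi(u_1)+\dots+\varphi(u_n)\big).$$
McNeil and Nešlehová [11] proved that $C$ is a copula exactly when $L$ is $n$-monotone. For $n=3$ this means that $L$ is differentiable on $(0,\infty)$ and that $-L'$ is nonnegative, nonincreasing, and convex. A generator that works in some dimension $n\ge3$ also works in dimension three.

As in [2], we allow the generator to be continued beyond $t=1$.

**Definition 4.** A function $g$ on $(l,m)$, where $-\infty<l<m\le\infty$, is *admissible* if it is $C^3$, $g''>0$, $g'(l+)=-\infty$, and $g'(m-)=0$. Its *index* is
$$\kappa=\frac{g'g'''}{(g'')^2}.$$
The condition of interest is
$$0\le\kappa\le3.\tag{1}$$

**Lemma 5.** *Let $\varphi$ be a generator that is $C^3$ on $(0,1)$, with $\varphi''>0$ and $\varphi'(0+)=-\infty$. On $(0,1)$:*

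1. *$\kappa\ge0$ if and only if $\varphi'''\le0$;*
2. *$\kappa\le3$ if and only if $\varphi$ generates a trivariate copula.*

*Proof.* The first claim follows from $\varphi'<0$. At the point $s=\varphi(t)$,
$$L'=\frac1{\varphi'},\qquad L''=-\frac{\varphi''}{(\varphi')^3},\qquad L'''=(3-\kappa)\frac{(\varphi'')^2}{(\varphi')^5}.\tag{2}$$
Thus $-L'$ is positive and decreasing on $(0,\varphi(0))$, and it is convex there exactly when $\kappa\le3$. It tends to zero at $\varphi(0)$, so extension by zero preserves convexity. ∎

**Remark 6.** A kernel function satisfies $\psi(1)=\psi'(1)=0$, $\psi''>0$, and $\psi(0+)=\infty$. Its restriction to $(0,1)$ is therefore an admissible generator. On that interval, the eligibility conditions $\psi'''<0$ and $2(\psi'')^2-\psi'\psi'''>0$ of [1] say exactly that $0<\kappa<2$. Hence every eligible kernel satisfies (1) on $(0,1)$. By (2), $\kappa\le2$ is equivalent to log-convexity of $-L'$, which is the criterion for the bivariate copula to be conditionally increasing [12].

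Table 1 follows by differentiation; the last row is Lemma 4 of [2]. The exponent of $n$ in the iteration bound of [2] is half the Clayton index.

**Table 1.** Indices of some admissible generators. In the Gumbel row, $s=-\log t$.

| Generator | Interval | $\kappa(t)$ | Condition (1) |
|---|---|---|---|
| Clayton, $\lambda>-1$, with $g_0=-\log$ | $(0,\infty)$ | $(\lambda+2)/(\lambda+1)$ | iff $\lambda\ge-1/2$ |
| Frank, $-\log\frac{1-\exp(-\theta t)}{1-\exp(-\theta)}$, $\theta>0$ | $(0,\infty)$ | $1+\exp(-\theta t)$ | always |
| Gumbel, $s^\theta$, $\theta>1$ | $(0,1)$ | $\frac{(\theta-1)(\theta-2)+3(\theta-1)s+2s^2}{(\theta-1+s)^2}$ | iff $\theta\ge2$ |
| $\psi_B$, $\lambda>0$ | $(0,1)$ | in $(0,2)$ | always |

The endpoint requirements of Definition 4 can be met by extension.

**Lemma 7.** *Let $g$ be $C^3$ on an interval $J$, with $g'<0<g''$, and let (1) hold. Suppose that each end of $J$ either belongs to $J$ or already meets the requirement of Definition 4. Then $g$ extends to an admissible function satisfying (1).*

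*Proof.* Use the coordinate $z=\log(-g'(t))$ and put $R=-g'/g''$. Then
$$\frac{dt}{dz}=-R,\qquad\frac{d\log R}{dz}=1-\kappa.\tag{3}$$
Extend $\kappa(z)$ continuously to $\mathbb R$ with values in $[0,3]$. If the left end of $J$ is being extended, take $\kappa=2$ for large $z$. Solving (3) and integrating $g'=-\exp z$ gives a $C^3$ extension. A new left endpoint is finite because $R$ then decays exponentially. ∎

**Lemma 8.** *Let $\varphi'<0<\varphi''$, and let $\varphi$ satisfy (1). Let $P$ be a $C^3$ function with values in the domain of $\varphi$, whose derivative $\rho$ satisfies*
$$\rho>0,\qquad\rho'\le0,\qquad0\le\rho\rho''\le3(\rho')^2.\tag{4}$$
*Then $g=\varphi\circ P$ satisfies $g'<0<g''$ and (1).*

*Proof.* Put $X=\varphi''\rho^2>0$ and $Y=\varphi'\rho'\ge0$. Then $g'=\varphi'\rho$, $g''=X+Y$, and
$$g'g'''=\kappa_\varphi X^2+3XY+(\varphi')^2\rho\rho''.$$
The right-hand side lies between $0$ and $3(X^2+XY+Y^2)\le3(X+Y)^2$. ∎

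## 4 The Box Barrier and Its Connection with Support Functions

**Definition 9.** A nonempty closed convex set $S\subset\mathbb R^N$ is an *upper set* if $S+\mathbb R^N_+=S$ and $\{a\in S:a\le u\}$ is bounded for every $u$. Its *box barrier* is
$$F_S(u)=-\log\max\Big\{\prod_{i=1}^N(u_i-a_i):\ a\in S,\ a\le u\Big\},\qquad u\in\operatorname{int}S.\tag{5}$$

For the nonnegative orthant, (5) is the logarithmic barrier.

Let $h(y)=\inf_{a\in S}y^Ta$. This function is concave and homogeneous of degree one. In this section we assume that it is finite and $C^3$ for $y>0$. For $y>0$ and $\xi\in\mathbb R^N$, define
$$Q=-D^2h(y)[y\xi]\ge0,\qquad T=D^3h(y)[y\xi],\qquad\Theta(y)=-h(y)-\sum_i\log y_i.$$

**Lemma 10.** *The map $y\mapsto u=\nabla h(y)+y^{-1}$ is a $C^2$ diffeomorphism of $\mathbb R^N_{++}$ onto $\operatorname{int}S$, and the maximum in (5) is attained at $a=\nabla h(y)$. The function $F=F_S$ is $C^3$, tends to infinity at the boundary, and satisfies*
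$$\nabla F(u)=-y,\qquad\nabla^2F(u)=\nabla^2\Theta(y)^{-1},\qquad\nabla F^T(\nabla^2F)^{-1}\nabla F=N.\tag{6}$$
*For $d=-\nabla^2\Theta(y)(y\xi)$,*
$$D^2F(u)[d]=\|\xi\|_2^2+Q,\qquad D^3F(u)[d]=2\sum_i\xi_i^3+T.\tag{7}$$

*Proof.* Since $S$ is closed and convex, $a=\nabla h(y)$ is the unique minimizer of $y^Ta$ over $S$. Hence $u=a+y^{-1}=-\nabla\Theta(y)$ lies in $\operatorname{int}S$.

Conversely, let $u\in\operatorname{int}S$ and choose $\eta>0$ with $u-\eta e\in S$. Then
$$\Theta(y)+u^Ty\ge\eta\,e^Ty-\sum_i\log y_i,$$
so the left-hand side attains its minimum over $y>0$. At the minimizer, $u=-\nabla\Theta(y)$. Since $\nabla^2\Theta$ is positive definite, the map is a diffeomorphism.

For $a'\in S$ with $a'<u$, the inequality $\log t\le t-1$ gives
$$\sum_i\log\big(y_i(u_i-a_i')\big)\le y^T(u-a')-N=y^T(a-a')\le0,$$
with equality at $a'=a$. Therefore
$$F(u)=\sum_i\log y_i=N-\min_{y'>0}\{\Theta(y')+u^Ty'\}.$$
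This gives the first two identities in (6) and shows that $F$ is $C^3$. By homogeneity $\nabla^2h(y)y=0$, so $y^T\nabla^2\Theta(y)y=N$, which is the third identity.

When $u$ moves with velocity $d$, the vector $y$ moves with velocity $y\xi$. Thus $D^2F(u)[d]=D^2\Theta(y)[y\xi]$. Differentiating the inverse Hessian gives $D^3F(u)[d]=-D^3\Theta(y)[y\xi]$. This proves (7).

Finally, suppose that $u^k\to u$ and that $F(u^k)$ is bounded above. The optimal corners are bounded, and any limit point $a\in S$ of them satisfies $a<u$. Hence $u\in\operatorname{int}S$. ∎

**Lemma 11.** *If $|T|\le3\|\xi\|_\infty Q$ for all $y>0$ and all $\xi$, then $F_S$ is an $N$-barrier. If $F_S$ is self-concordant, then $T\le3Q$ whenever $\xi$ is a coordinate vector.*

*Proof.* Put $\sigma=\|\xi\|_2$. Under the first hypothesis, (7) and convexity of $t^{3/2}$ give
$$|D^3F(u)[d]|\le2\sigma^3+3\sigma Q\le2(\sigma^2+Q)^{3/2}.$$
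Every direction $d$ arises from some $\xi$, and Lemma 10 supplies the other requirements.

For the second claim, replace $y$ by $ty$, which multiplies both $Q$ and $T$ by $t$. Self-concordance gives $2+tT\le2(1+tQ)^{3/2}$. Subtract $2$, divide by $t$, and let $t\downarrow0$. ∎

## 5 The New Barrier and Its Properties

Let $g_i$ be admissible on $(l_i,m_i)$. Put $I=\prod_{i=1}^n(l_i,m_i)$ and $G(a)=\sum_ig_i(a_i)$. For a *level* $r$ with $\inf G<r<\sup G$, define
$$E=\operatorname{cl}\{(u,u_0):\ u_0\ge G(a)\text{ for some }a\in I,\ a\le u\},$$
$$S_r=\operatorname{cl}\{u:\ G(a)\le r\text{ for some }a\in I,\ a\le u\}.$$
If every $m_i$ is infinite, these are the closed epigraph and level set of $G$. Both are upper sets, because $u\ge l$ on them and the convex function $G$ is bounded below on bounded sets.

If every $g_i$ is an admissible extension of a generator $\varphi$ and $r=\varphi(p)$ with $0<p<1$, then $S_r\cap[0,1]^n=\{u:C(u)\ge p\}$.

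### 5.1 Derivatives of the Support Functions

For $z>0$, let $\gamma_i(z)=\min_t\{g_i(t)+zt\}$. The minimizer $t=\gamma_i'(z)$ solves $-g_i'(t)=z$. Hence $\gamma_i$ is $C^3$, and
$$\gamma_i''(z)=-\frac1{g_i''(t)},\qquad z\gamma_i'''(z)=-\kappa_i(t)\,\gamma_i''(z).\tag{8}$$
The support function of $E$ is
$$h_E(y,y_0)=\sum_iy_0\,\gamma_i(y_i/y_0).$$
For $(y,y_0)>0$, write
$$z_i=\frac{y_i}{y_0},\qquad a_i=\gamma_i'(z_i),\qquad\kappa_i=\kappa_i(a_i),\qquad w_i=y_0\,\frac{g_i'(a_i)^2}{g_i''(a_i)}>0.\tag{9}$$
Every $a\in I$ arises in this way.

**Lemma 12.** *For $h_E$ and the relative direction $(\xi,\omega)\in\mathbb R^{n+1}$,*
$$Q=\sum_iw_i(\xi_i-\omega)^2,\qquad T=\sum_iw_i(\xi_i-\omega)^2\big(\kappa_i\xi_i+(3-\kappa_i)\omega\big).\tag{10}$$

*Proof.* Along the line $(y(e+t\xi),\,y_0(1+t\omega))$, the argument of $\gamma_i$ is $z_i(t)=z_i(1+t\xi_i)/(1+t\omega)$. The second derivative of the $i$th term of $h_E$ is
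$$y_0z_i^2(\xi_i-\omega)^2\,\frac{\gamma_i''(z_i(t))}{(1+t\omega)^3}.$$
By (8), its value at $t=0$ is $-w_i(\xi_i-\omega)^2$, and its derivative there is
$$w_i(\xi_i-\omega)^2\big(\kappa_i(\xi_i-\omega)+3\omega\big).$$
Summation gives (10). ∎

**Lemma 13.** *For every $y>0$ there is a unique $y_0>0$ for which the point $a$ in (9) satisfies $G(a)=r$. The support function $h$ of $S_r$ is $C^3$ for $y>0$, with $\nabla h(y)=a$. Its forms $Q$ and $T$ are given by (10) with*
$$\omega=\frac{\sum_iw_i\xi_i}{\sum_iw_i}.\tag{11}$$

*Proof.* We have $\partial h_E/\partial y_0=G(a)$. As $y_0$ runs over $(0,\infty)$, this quantity decreases from $\sup G$ to $\inf G$, with derivative $-\sum_iw_i/y_0^2<0$. The equation $G(a)=r$ therefore defines a $C^2$ function $y_0(y)$, which maximizes $h_E(y,y_0)-y_0r$.

If $G(a')\le r$, then
$$y^Ta'\ge y^Ta'+y_0\big(G(a')-r\big)\ge h_E(y,y_0)-y_0r,$$
with equality for $a'=a$ and $y_0=y_0(y)$. Hence
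$$h(y)=\max_{y_0>0}\{h_E(y,y_0)-y_0r\}.$$
Its gradient $a$ is a $C^2$ function of $y$, so $h$ is $C^3$.

Along $y(t)=y(e+t\xi)$, write $y_0(y(t))=y_0(1+t\omega)+O(t^2)$. Differentiating $G(a)=r$ gives $\sum_iw_i(\xi_i-\omega)=0$, which is (11). An error $O(t^2)$ in a maximizer changes the value by $O(t^4)$, so
$$h(y(t))=h_E\big(y(t),y_0(1+t\omega)\big)-y_0(1+t\omega)r+O(t^4).$$
The second and third derivatives at zero are thus those of Lemma 12. ∎

### 5.2 Self-Concordance and Optimality

**Theorem 14.** *Let $g_1,\dots,g_n$ be admissible and satisfy (1). Then $F_E$ is an $(n+1)$-barrier for $E$, and $F_{S_r}$ is an $n$-barrier for $S_r$ at every level $r$. Neither set has a barrier with a smaller parameter.*

*Proof.* By (1), the numbers $\kappa_i$ and $3-\kappa_i$ are nonnegative and add up to $3$. Hence (10) gives
$$|T|\le3\max\{\|\xi\|_\infty,|\omega|\}\,Q.$$
For $E$, this is the hypothesis of Lemma 11. For $S_r$, the number $\omega$ is an average of the $\xi_i$ by (11), so $|\omega|\le\|\xi\|_\infty$ and Lemma 11 applies again.

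For optimality, fix $a\in I$ with $G(a)<r$. Apply Lemma 2 to $S_r$ with
$$u=a+se,\qquad d_i=e_i,\qquad\alpha_i=s,\qquad\beta_i=s+a_i-l_i.$$
Letting $s\to\infty$ gives $\nu\ge n$.

For $E$, choose $K_s>0$ with $(a+se,\,G(a)-K_s)\notin E$. Use the point $(a+se,\,G(a)+s')$ and add the last coordinate direction, with $\alpha_0=s'$ and $\beta_0=s'+K_s$. Letting $s'\to\infty$ and then $s\to\infty$ gives $\nu\ge n+1$. ∎

### 5.3 Necessity of the Two Inequalities

**Theorem 15.** *Let $g_1=\dots=g_n=g$ be admissible.*

1. *For each $n\ge1$, $F_E$ is self-concordant if and only if $g$ satisfies (1).*
2. *If $F_{S_r}$ is self-concordant for all $n\ge2$ and all levels $r$, then $\kappa\le3$.*
3. *Suppose that $l=0$ and $\limsup_{t\downarrow0}g(t)/\log(1/t)=\infty$. If $F_{S_r}$ is self-concordant for $n=2$ and all levels $r$, then $\kappa\ge0$.*

*Proof.* **Part 1.** Sufficiency is Theorem 14. For necessity, take $a=te$ in (10) and apply Lemma 11. The choice $(\xi,\omega)=(e_1,0)$ gives $\kappa(t)\le3$. The choice $(\xi,\omega)=(0,1)$ gives $3-\kappa(t)\le3$.

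**Part 2.** Take $a=(t_1,t_2,\dots,t_2)$, $r=G(a)$, and $\xi=e_1$. With $\bar w=\sum_iw_i$, we have $\omega=w_1/\bar w$ and $Q=\bar w\,\omega(1-\omega)$. Formula (10) gives
$$\frac TQ=(1-\omega)\big[3-(3-\kappa(t_1))(1-\omega)\big]+\omega^2\big(3-\kappa(t_2)\big).$$
The necessary condition $T\le3Q$ therefore reads
$$(3-\kappa(t_1))(1-\omega)^2+3\omega(1-\omega)+\kappa(t_2)\,\omega^2\ge0.\tag{12}$$
For $t_1=t_2$ we have $\omega=1/n$, and letting $n\to\infty$ gives $\kappa(t_1)\le3$.

**Part 3.** Let $V=(g')^2/g''$ and use the coordinate $z=\log(-g')$, which tends to $+\infty$ as $t\downarrow0$. By (3),
$$\frac{dg}{dz}=V,\qquad\frac{d\log V}{dz}=2-\kappa.$$
Suppose that $V\le c$ for large $z$. Then $g\le cz+O(1)$, so the $t$-derivative of $\exp(-g/c)$ is bounded below by a positive constant near $t=0$. This implies $g(t)\le c\log(1/t)+O(1)$, contrary to the hypothesis. Hence the positive function $v(z)=V^{-2}$ has lower limit zero as $z\to\infty$.

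Given $k$, start at a point where $v\le1/k$ and increase $z$ until $v'\ge-1/k$ for the first time. Such a point exists because $v$ stays positive, and $v\le1/k$ still holds there. At these points $V\to\infty$ and
$$\frac{3-\kappa}{V^2}=v-\frac{v'}2\le\frac3{2k}.$$
Use them as $t_1$ in (12), with $n=2$ and $t_2$ fixed. Since $1-\omega\le V(t_2)/V(t_1)$, we have $\omega\to1$, and the first two terms of (12) have upper limit at most zero. Thus $\kappa(t_2)\ge0$. ∎

**Corollary 16.** *For the Clayton generator on $(0,\infty)$ with $\lambda>-1$, any $n\ge2$, and any level $r$, the following are equivalent:*

1. *$F_{S_r}$ is self-concordant;*
2. *$\lambda\ge-1/2$;*
3. *$g_\lambda$ generates a trivariate copula.*

*Proof.* Table 1 and Lemma 5 show that 2 and 3 are equivalent, and Theorem 14 shows that 2 implies 1.

Let $\lambda<-1/2$, so that $\kappa$ is a constant greater than $3$. The equation $G(a)=r$ reads $\sum_ia_i^{|\lambda|}=n-|\lambda|r>0$, and $w_i$ is proportional to $a_i^{|\lambda|}$. Letting $t_1\downarrow0$ along this level gives $\omega\to0$, so (12) fails. ∎

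The condition $\varphi'''\le0$ cannot be omitted. The Gumbel generator with $1<\theta<2$ defines a copula in every dimension. By Table 1 and Theorem 15(3), its box barrier nevertheless fails to be self-concordant at some level when $n=2$.

## 6 Complexity Analysis for Chance-Constrained Linear Optimization

Let $Z$ be a random vector in $\mathbb R^n$ with marginal distribution functions $P_i$. For $0<p<1$, put
$$\mathcal Z_p=\{u:\ \Pr(Z\le u)\ge p\}.$$
This is the set defined by a joint chance constraint with random right-hand side [17].

### 6.1 The Barrier of the Chance Constraint

**Theorem 17.** *Let $n\ge3$, and let $Z$ have an Archimedean copula whose generator is $C^3$ on $[p,1)$, with $\varphi''>0$ and $\varphi'''\le0$ there. Suppose that $P_i(q_i)=p$ and that $P_i$ is $C^3$ on $[q_i,\infty)$, with a density satisfying (4) there. Then the box barrier of $\mathcal Z_p$ is an $n$-barrier, and $n$ is the least possible parameter.*

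*Proof.* The copula exists in dimension three, so (2) gives $\kappa_\varphi\le3$ on $[p,1)$. Thus $\varphi$ satisfies (1) there.

By Lemma 8, $g_i=\varphi\circ P_i$ satisfies (1) on $[q_i,\infty)$. It is positive, decreasing, and convex, so $g_i'\to0$ at infinity. Extend it to the left by Lemma 7, and put $r=\varphi(p)$.

All the terms $g_j$ and $\varphi\circ P_j$ are positive. Hence each of the inequalities $G(u)\le r$ and $\Pr(Z\le u)\ge p$ forces $u>q$. On that region they are equivalent. Therefore $\mathcal Z_p=S_r$, and Theorem 14 applies. ∎

The hypothesis on $\varphi$ holds for the independence copula, for the Clayton and Frank copulas with positive parameter, and for the Gumbel copula with $\theta\ge2$. Condition (4) holds for exponential and Pareto margins. For a standard normal margin, $\rho\rho''/(\rho')^2=1-t^{-2}$, so (4) holds on $[q_i,\infty)$ when $q_i\ge1$, in particular for $p\ge0.85$.

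### 6.2 Evaluation of the Barrier

**Lemma 18.** *For $u\in\operatorname{int}S_r$, the optimal corner in (5) is determined by the equations*
$$-(u_i-a_i)\,g_i'(a_i)=\zeta\quad(1\le i\le n),\qquad G(a)=r,\qquad\zeta>0.\tag{13}$$
*Put $y=(u-a)^{-1}$, $Y=\operatorname{diag}(y)$, $w_i=g_i'(a_i)^2/(\zeta g_i''(a_i))$, and $\pi_i=w_i/(1+w_i)$. Then*
$$\nabla F_{S_r}(u)=-y,\qquad\nabla^2F_{S_r}(u)=Y\Big(\operatorname{diag}(e-\pi)+\frac{\pi\pi^T}{e^T\pi}\Big)Y.$$

*Proof.* Equations (13) restate Lemmas 10 and 13 with $\zeta=1/y_0$. By (10) and (11),
$$Y\nabla^2\Theta(y)Y=\operatorname{diag}(e+w)-\frac{ww^T}{e^Tw}.$$
The Sherman–Morrison formula and (6) give the Hessian. ∎

The left-hand side of the $i$th equation in (13) decreases from $\infty$ to $0$ on $(l_i,\min\{u_i,m_i\})$. It defines $a_i(\zeta)$, and $G(a(\zeta))$ is strictly increasing. Evaluation thus requires only monotone scalar equations, followed by $O(n)$ operations for the gradient and the factored Hessian.

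### 6.3 Total Iteration Bound

Consider the problem
$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\quad x\in\mathbb R^k_+,\quad Mx\in\mathcal Z_p.\tag{14}$$
Under the hypotheses of Theorem 17, the function $B(x)=F_{\mathcal Z_p}(Mx)-\sum_j\log x_j$ is a $\nu$-barrier on the affine space $Ax=b$, with $\nu=n+k$.

**Theorem 19.** *Assume the hypotheses of Theorem 17 and exact evaluation of $B$ and its derivatives. Start from a point with $Ax=b$, $x>0$, $Mx\in\operatorname{int}\mathcal Z_p$, and $\delta(x,\mu^0)\le1/9$. Repeatedly divide $\mu$ by $1+1/(8\sqrt\nu)$ and take one full Newton step. For $0<\varepsilon<2\nu\mu^0$, an $\varepsilon$-optimal solution of (14) is reached within*
$$\Big\lceil9\sqrt{n+k}\,\log\frac{2(n+k)\mu^0}{\varepsilon}\Big\rceil$$
*steps.*

*Proof.* Put $\theta=1/(8\sqrt\nu)$. The gradient of $B$ has dual local norm at most $\sqrt\nu$, so after the update the decrement is at most $(1+\theta)/9+\theta\sqrt\nu\le1/4$. By Lemma 3, one Newton step restores the bound $1/9$, and the error is then at most $2\nu\mu$. Finally, $\log(1+\theta)\ge1/(9\sqrt\nu)$. ∎

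Once a starting point is given, this bound depends on neither the copula, the margins, nor $p$.

## 7 Illustrative Comparison with the Classical Barrier

For the independence copula, (13) gives $a=u/(1+\zeta)$, and
$$F_{S_r}(u)=-n\log\Big(\big(\textstyle\prod_iu_i\big)^{1/n}-p^{1/n}\Big),\qquad r=-\log p.$$

For the Clayton generator with $\lambda>0$, the classical choice is
$$F_0(u)=-\log\Delta-\sum_i\log u_i,\qquad\Delta=r-\sum_ig_\lambda(u_i).$$
Its quadratic dependence on $\lambda$ is not an artifact of the analysis.

**Lemma 20.** *If $cF_0$ is a $\nu$-barrier, where $c>0$, then $\nu\ge(\lambda+4)^2n/108$.*

*Proof.* Along a feasible line parallel to $e_1$, the quantity $(\lambda+1)u_1^{-\lambda}/\Delta$ takes every positive value. Choose the point where it equals one, and put $j=1/(\lambda+1)$ and $d=u_1e_1$. Then
$$D^2F_0[d]=2+j^2\le3,\qquad|D^3F_0[d]|=\lambda+4+3j+2j^3.$$
Self-concordance of $cF_0$ requires $c\ge(\lambda+4)^2/108$. For $u=se$ and $s\to\infty$, we have $DF_0[u]\to-n$ and $D^2F_0[u]\to n$. Hence $\nu\ge cn$. ∎

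The box barrier has parameter $n$ for every $\lambda>0$. This is a comparison of parameters only, and no computational study is reported.

## Conclusion

For an admissible generator, the box barrier of the epigraph is self-concordant exactly when $0\le\kappa\le3$. On $(0,1)$, the lower bound is an eligibility condition and the upper bound is the existence of a trivariate copula. Together they give barriers of optimal parameter for the epigraph and for all upward-closed level sets. The class includes every eligible kernel function restricted to $(0,1)$, and the Clayton family exactly down to $\lambda=-1/2$.

Two questions remain open here. The first is to find an equally simple optimal barrier for generators whose third derivative changes sign. The second concerns the bounded set $\{u\in[0,1]^n:C(u)\ge p\}$. Adding $-\sum_i\log(1-u_i)$ to our barrier gives the parameter $2n$ for that set, which we do not claim to be optimal.
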